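\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}
\title{A short proof of deep neural network expressivity\\ for optimal stopping problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of Gonon's theorem that deep ReLU networks approximate the value functions of discrete-time optimal stopping problems without the curse of dimensionality. The proof rests on one observation: approximability in $L^2$ by networks of polynomial size and polynomial Lipschitz constant is preserved by composition, expectation and maximum, the three operations of the dynamic programming recursion. The argument also yields a stronger statement. The condition linking the Lipschitz constants and the moments of the model to the number of exercise dates is not needed.
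\end{abstract}

\section{Introduction}
\label{sec:Intro}
Neural networks have become a standard tool for pricing early-exercise options on many underlyings, see, for instance, \cite{Kohler2010}, \cite{Becker2019}, \cite{LapeyreLelong2021}. A first step in explaining their performance is to show that networks of moderate size can represent such prices accurately. For expressivity results of this kind we refer to \cite{Grohs2018} for Black-Scholes models, to \cite{GS2021} for exponential L\'evy models and to \cite{Hutzenthaler2020} for semilinear heat equations.

For optimal stopping of a Markov process in $\R^d$ over $T$ time steps, the corresponding result is \citet[Theorem~3.8]{Gonon2022}. If the rewards and the update functions of the process are well approximated by networks, then the value function can be approximated with $L^2$-error $\varepsilon$ by a network whose size is polynomial in $d$ and $\varepsilon^{-1}$. This analysis is the basis of the results of \cite{YeWong2025,YeWong2026} on dual methods for stopping and switching of It\^o diffusions. For discounted Markov decision processes with infinite horizon we refer to \cite{JKK2025}, who use a multilevel fixed-point scheme under a contraction condition.

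The purpose of this article is to give a simpler proof of Gonon's theorem. The original proof uses seven auxiliary lemmas, a ten-step induction under restrictive hypotheses, and a second pass through this induction for the general case. The proof below uses two elementary lemmas and one estimate for each operation in the recursion. The reduction has four sources.
\begin{itemize}
\item The network for the value function at time $t+1$ is chosen first, and the accuracy for the update function is then adapted to its Lipschitz constant. Gonon uses one accuracy for both. This requires tracking exponents and imposing a $T$-dependent condition on them, which we can drop.
\item The Monte Carlo variance is bounded by a Lipschitz constant. Hence the induction needs no growth bounds on the networks and no control of the sample points.
\item The update function is only assumed to be approximable on cubes. We pass to an $L^2$-approximation once, outside the induction, by clipping the output of the network.
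\item The maximum is $1$-Lipschitz in each argument. This replaces the comparison of exact and approximate continuation regions, together with the dimension-explicit growth estimates for the value function on which it relies.
\end{itemize}

The individual tools are known. The backward induction along image measures and the form of the approximating network are taken from \cite{Gonon2022}. Fixing a good realization of a Monte Carlo average is the method of \cite{Grohs2018} and goes back to Maurey's argument, see \cite{Barron1993}. For uniform approximation of composite functions on cubes, clipping and the adaptation of the inner accuracy to the outer Lipschitz constant appear in \cite{Beneventano2021} and \citet[Lemma~2.5 and Proposition~2.6]{Riekert2023}. The Lipschitz property of the maximum is standard in approximate dynamic programming, see, e.g., \cite{TVR2001}. Our contribution is to combine these tools through a notion of approximability which the whole recursion preserves, and thereby to shorten the proof and weaken the hypotheses.

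Section~\ref{sec:Prelim} fixes the setting. Section~\ref{sec:DNN} states the result, Theorem~\ref{thm:main}, and explains why it contains Gonon's theorem. The proofs are collected in Section~\ref{sec:Proofs}.

\subsection{Notation}
The horizon $T\in\N$ is fixed. We write $\|\cdot\|$ for the Euclidean norm and $\Lip(u)$ for the Lipschitz constant of $u$ with respect to this norm, identifying $\R^d\times\R^d$ with $\R^{2d}$. For a measure $\mu$ and a scalar or vector-valued function $u$ we set $\|u\|_{L^2(\mu)}=(\int\|u\|^2\,d\mu)^{1/2}$.

\section{Preliminaries}
\label{sec:Prelim}
This section recalls the recursion for the value function and the definition of a network.

\subsection{The optimal stopping problem}
For each $d\in\N$ let $X^d$ be an $\R^d$-valued Markov process of the form
\[
X^d_{t+1}=f^d_t(X^d_t,Y^d_t),\qquad t=0,\ldots,T-1,
\]
where the update functions $f^d_t\colon\R^d\times\R^d\to\R^d$ are measurable and $X_0^d,Y^d_0,\ldots,Y^d_{T-1}$ are independent. Let $\nu^d_t$ be the law of $Y^d_t$. Given a measurable reward $g_d\colon\{0,\ldots,T\}\times\R^d\to\R$, one seeks to maximize $\E[g_d(\tau,X^d_\tau)]$ over stopping times $\tau\le T$. The value function $V_d$ and the continuation value $C_d$ are given by $V_d(T,x)=g_d(T,x)$ and, for $t<T$ and $x\in\R^d$,
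\begin{equation}\label{eq:recursion}
C_d(t,x)=\E\big[V_d(t+1,f^d_t(x,Y^d_t))\big],\qquad V_d(t,x)=\max\big(g_d(t,x),C_d(t,x)\big).
\end{equation}
This is the everywhere defined version of $V_d$ used in \citet[Remark~3.2]{Gonon2022}. We work only with \eqref{eq:recursion} and refer to \citet[Chapter~6]{FS2016} for its relation to optimal stopping times.

\subsection{Deep neural networks}
Let $\varrho(a)=\max(a,0)$ act componentwise on vectors. A (deep ReLU neural) network of depth $L\in\N$ is a function
\[
\varphi=\mathcal W_L\circ\varrho\circ\mathcal W_{L-1}\circ\cdots\circ\varrho\circ\mathcal W_1,\qquad \mathcal W_\ell(z)=A^\ell z+b^\ell,
\]
together with its parameters $(A^\ell,b^\ell)_{\ell\le L}$. The number of non-zero entries of all the $A^\ell$ and $b^\ell$ is denoted by $\size(\varphi)$.

\section{DNN Approximations of the Value Function}
\label{sec:DNN}
In this section we list the hypotheses on the processes and on the rewards, state the theorem and compare it with the original one.

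\subsection{Framework}
Fix a growth rate $p\ge0$, a moment order $\bar p\ge2\max(p,2)$ and constants $c,\beta>0$, $q,\alpha,\zeta\ge0$. No further relation between these numbers is required.

\begin{assumption}[Assumptions on $X^d$]\label{ass:Markov}
For all $d\in\N$ and $t\in\{0,\ldots,T-1\}$:
\begin{itemize}
\item[(i)] $\E[\|Y^d_t\|^{\bar p}]\le cd^q$ and $\E[\|f^d_t(x,Y^d_t)\|^{\bar p}]\le cd^q(1+\|x\|^{\bar p})$ for all $x\in\R^d$;
\item[(ii)] for each $\varepsilon\in(0,1]$ there is a network $\eta_{\varepsilon,d,t}\colon\R^d\times\R^d\to\R^d$ with $\size(\eta_{\varepsilon,d,t})\le cd^q\varepsilon^{-\alpha}$, $\Lip(\eta_{\varepsilon,d,t})\le cd^q\varepsilon^{-\zeta}$ and
\begin{equation}\label{eq:fapprox}
\|f^d_t(x,y)-\eta_{\varepsilon,d,t}(x,y)\|\le\varepsilon cd^q(1+\|x\|^p+\|y\|^p),\qquad x,y\in[-\varepsilon^{-\beta},\varepsilon^{-\beta}]^d.
\end{equation}
\end{itemize}
\end{assumption}

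\begin{assumption}[Assumptions on $g_d$]\label{ass:Payoff}
For all $d\in\N$, $t\in\{0,\ldots,T\}$ and $\varepsilon\in(0,1]$ there is a network $\phi_{\varepsilon,d,t}\colon\R^d\to\R$ with $\size(\phi_{\varepsilon,d,t})\le cd^q\varepsilon^{-\alpha}$, $\Lip(\phi_{\varepsilon,d,t})\le cd^q\varepsilon^{-\zeta}$ and
\begin{equation}\label{eq:gapprox}
|g_d(t,x)-\phi_{\varepsilon,d,t}(x)|\le\varepsilon cd^q(1+\|x\|^p),\qquad x\in\R^d.
\end{equation}
\end{assumption}

Assumption~\ref{ass:Markov}(i) propagates moment bounds from one date to the next. The other hypotheses say that the data of the problem can be approximated at polynomial cost.

\begin{remark}\label{rmk:defined}
The recursion \eqref{eq:recursion} is well defined. Comparison with the Lipschitz function $\phi_{1,d,t}$ shows that $|g_d(t,x)|$ is at most a $d$-dependent multiple of $1+\|x\|^{\bar p}$. By Assumption~\ref{ass:Markov}(i) and Fubini's theorem, a bound of this form and measurability pass from $V_d(t+1,\cdot)$ to $C_d(t,\cdot)$, and hence to $V_d(t,\cdot)$.
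\end{remark}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:Markov} and \ref{ass:Payoff} hold, and let $\rho^d$, $d\in\N$, be probability measures on $\R^d$ with $\int_{\R^d}\|x\|^{\bar p}\rho^d(dx)\le cd^q$. Then there are $\kappa,\mathfrak q,\mathfrak r\in[0,\infty)$ such that for all $\varepsilon\in(0,1]$, $d\in\N$ and $t\in\{0,\ldots,T\}$ some network $\psi_{\varepsilon,d,t}$ satisfies
\[
\size(\psi_{\varepsilon,d,t})\le\kappa d^{\mathfrak q}\varepsilon^{-\mathfrak r}
\qquad\text{and}\qquad
\|V_d(t,\cdot)-\psi_{\varepsilon,d,t}\|_{L^2(\rho^d)}\le\varepsilon.
\]
\end{theorem}

The theorem is proved in Section~\ref{subsec:mainProof}. As in the original result, the constants $\kappa,\mathfrak q,\mathfrak r$ may depend on $T$. The continuation value is approximated along the way.

\begin{corollary}\label{cor:continuation}
For $t\in\{0,\ldots,T-1\}$, Theorem~\ref{thm:main} also holds with $C_d$ in place of $V_d$.
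\end{corollary}

\begin{remark}\label{rmk:comparison}
These statements contain \citet[Theorem~3.8 and Corollary~3.9]{Gonon2022}. Assumptions~1' and 2 of that article involve an integer $m\ge1$ and include our assumptions with $\bar p=2m\max(p,2)$, after enlarging $c$, $q$ and $\alpha$. (Lipschitz constants on $\R^d\times\R^d$ refer there to the norm $\|x\|+\|y\|$, which costs at most a factor $\sqrt2$.) The following further hypotheses made there are not needed here: a linear growth bound on $\eta_{\varepsilon,d,t}$ with constant $cd^q\varepsilon^{-\theta}$, bounds on $f^d_t(0,0)$ and $g_d(t,0)$, a bound on $\Lip(\phi_{\varepsilon,d,t})$ that is uniform in $\varepsilon$, and the condition
\[
\zeta<\frac{\min(1,\beta m-\theta)}{T-1}.
\]
\end{remark}

\begin{remark}
The weaker hypotheses improve the applications. \citet[Lemmas~4.2 and 4.3]{Gonon2022} verifies Assumption~\ref{ass:Markov} for exponential L\'evy models and discrete diffusions, and these lemmas may now be applied with $m=1$. In Corollary~3.10 of that article the moment order $2(T+1)\max(p,2)$ thus drops to $2\max(p,2)$. In its Corollary~3.11 one may take $m=1$ and omit the restriction $\tilde\zeta<1/(T-1)$ on the Lipschitz exponent of the networks approximating the coefficients. The two lemmas play no role in the proofs below.
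\end{remark}

\section{Proofs}
\label{sec:Proofs}
Section~\ref{subsec:auxiliary} defines approximability, counts network parameters and shows that the data of the problem are approximable. Section~\ref{subsec:mainProof} carries out the induction.

\subsection{Auxiliary results}
\label{subsec:auxiliary}
Call a quantity depending on $\varepsilon\in(0,1]$ and $d\in\N$ \emph{polynomially bounded} if it is at most $(2d/\varepsilon)^k$ for some $k\ge0$ independent of $\varepsilon$ and $d$. For non-negative quantities this property is preserved by sums and products. It is also preserved when $\varepsilon$ is replaced by some $\delta=\delta(\varepsilon,d)\in(0,1]$ for which $1/\delta$ is polynomially bounded.

A family $(\rho^d)_{d\in\N}$ of probability measures on $\R^d$ is \emph{admissible} if $\int\|x\|^{\bar p}\rho^d(dx)$ is polynomially bounded. The same then holds for all lower moments.

Given probability measures $\mu^d$, a family of functions $(u_d)_{d\in\N}$ is \emph{approximable in $L^2(\mu^d)$} if there are networks $\varphi_{\varepsilon,d}$ such that
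\[
\|u_d-\varphi_{\varepsilon,d}\|_{L^2(\mu^d)}\le\varepsilon
\qquad\text{and}\qquad
\size(\varphi_{\varepsilon,d})+\Lip(\varphi_{\varepsilon,d})\ \text{ is polynomially bounded.}
\]
It suffices to achieve an error $(2d)^k\varepsilon^a$ with fixed $k\ge0$ and $a>0$, since one may then replace $\varepsilon$ by $(\varepsilon/(2d)^k)^{1/a}$.

The first lemma collects standard operations on networks, cf.\ \cite{PV2018}, \cite{Opschoor2020} and \citet[Lemma~4.9]{Gonon2022}. We include the proof for completeness.

\begin{lemma}\label{lem:networks}
Let $\varphi_1,\varphi_2$ be networks of sizes $s_1,s_2$, scalar-valued in (ii) and (iii). Whenever the dimensions match,
\begin{itemize}
\item[(i)] $\varphi_2\circ\varphi_1$ is a network of size at most $2(s_1+s_2)$;
\item[(ii)] $x\mapsto\frac1N\sum_{i=1}^N\varphi_1(x,y_i)$ is a network of size at most $Ns_1$, for any fixed $y_1,\ldots,y_N$;
\item[(iii)] $\max(\varphi_1,\varphi_2)$ is a network of size at most $26(1+s_1+s_2)$.
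\end{itemize}
\end{lemma}
\begin{proof}
(i) Replace the last affine map $\mathcal W$ of $\varphi_1$ by $(\mathcal W,-\mathcal W)$ and the first affine map $z\mapsto Az+b$ of $\varphi_2$ by $(z,z')\mapsto Az-Az'+b$. Since $z=\varrho(z)-\varrho(-z)$, joining the two networks by $\varrho$ gives $\varphi_2\circ\varphi_1$. The depths add up.

(ii) Fixing $y_i$ moves the $y$-columns of the first matrix into the first bias, which does not increase the size. Networks of equal depth run in parallel, with sizes adding up: stack the first matrices and the biases, and arrange the later matrices block-diagonally. Averaging the rows of the last layer does not increase the size either.

(iii) Let $s=1+s_1+s_2$. A network with a zero matrix is constant and can be written with one layer and no larger size, so we may assume that both depths are at most $s$. By $a=\varrho(a)-\varrho(-a)$ and $\varrho\circ\varrho=\varrho$, the identity on $\R$ is a network of any depth $\ell$ with size at most $2\ell$. We equalize the depths using (i) and run the networks in parallel, which realizes $(\varphi_1,\varphi_2)$ with size at most $6s$. Composing with the network $\max(a,b)=\varrho(a-b)+\varrho(b)-\varrho(-b)$ of size $7$ gives size at most $2(6s+7)\le26s$.
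\end{proof}

The second lemma translates the assumptions into the above terminology.

\begin{lemma}\label{lem:data}
Let Assumptions~\ref{ass:Markov} and \ref{ass:Payoff} hold and let $(\rho^d)$ be admissible. Then
\begin{itemize}
\item[(i)] for $t\le T$, the rewards $g_d(t,\cdot)$ are approximable in $L^2(\rho^d)$;
\item[(ii)] for $t<T$, the image measures $(\rho^d\otimes\nu^d_t)\circ(f^d_t)^{-1}$ are admissible;
\item[(iii)] for $t<T$, the update functions $f^d_t$ are approximable in $L^2(\rho^d\otimes\nu^d_t)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), take $L^2(\rho^d)$-norms in \eqref{eq:gapprox} and use $2p\le\bar p$. For (ii), integrate the second bound of Assumption~\ref{ass:Markov}(i) with respect to $\rho^d$.

For (iii), write $f=f^d_t$, $\eta=\eta_{\varepsilon,d,t}$ and $M=\varepsilon^{-\beta/2}$. Let $\pi$ be the nearest-point projection onto $[-M,M]^d$. It is $1$-Lipschitz and acts on each coordinate by $a\mapsto\varrho(a+M)-\varrho(a-M)-M$, so it is a network of size $7d$. Hence $\pi\circ\eta$ has polynomially bounded size and Lipschitz constant. For every $z=(x,y)\in\R^{2d}$,
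\begin{align}
\|f(z)-\pi(f(z))\|&\le\|f(z)\|^2/M,\label{eq:clip1}\\
\|\pi(f(z))-\pi(\eta(z))\|&\le\varepsilon cd^q(1+\|x\|^p+\|y\|^p)+2\sqrt d\,\|z\|/M.\label{eq:clip2}
\end{align}
Indeed, the left side of \eqref{eq:clip1} vanishes if $\|f(z)\|\le M$ and never exceeds $\|f(z)\|$. If $\|z\|\le M^2$, then \eqref{eq:clip2} follows from \eqref{eq:fapprox}. If $\|z\|>M^2$, then the last term of \eqref{eq:clip2} exceeds the diameter $2\sqrt d\,M$ of the cube.

Since $\max(4,2p)\le\bar p$, part (ii) and the moment bounds on $\rho^d$ and $\nu^d_t$ show that $\|f(z)\|^2$, $\|x\|^p$, $\|y\|^p$ and $\|z\|$ have polynomially bounded norms in $L^2(\rho^d\otimes\nu^d_t)$. These norms do not depend on $\varepsilon$. Adding \eqref{eq:clip1} and \eqref{eq:clip2} therefore gives
\[
\|f-\pi\circ\eta\|_{L^2(\rho^d\otimes\nu^d_t)}\le(2d)^k\varepsilon^{\min(1,\beta/2)}
\]
for some $k$ independent of $\varepsilon$ and $d$, which suffices.
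\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:continuation}}
\label{subsec:mainProof}
The recursion \eqref{eq:recursion} composes $V_d(t+1,\cdot)$ with $f^d_t$, takes an expectation and forms a maximum. Steps~2, 3 and 4 below show that these operations preserve approximability.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$ $\newline
\textbf{1. The induction:} We show by backward induction on $t$ that
\begin{center}
\emph{$V_d(t,\cdot)$ is approximable in $L^2(\rho^d)$ for every admissible family $(\rho^d)$.}
\end{center}
The theorem follows with $\kappa=2^k$ and $\mathfrak q=\mathfrak r=k$, where $k$ is the largest of the $T+1$ exponents obtained for the given family.

The case $t=T$ is Lemma~\ref{lem:data}(i). Let $t<T$, assume the claim for $t+1$ and let $(\rho^d)$ be admissible. Put $\mu^d=\rho^d\otimes\nu^d_t$ and $\tilde\rho^d=\mu^d\circ(f^d_t)^{-1}$. For $\varepsilon\in(0,1]$ and $d\in\N$ we now construct several networks, omitting $\varepsilon$ and $d$ from their notation.

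\medskip\noindent
\textbf{2. Composition:} The family $(\tilde\rho^d)$ is admissible by Lemma~\ref{lem:data}(ii). We first choose a network $v$ by the induction hypothesis, and then a network $\hat f$ by Lemma~\ref{lem:data}(iii), such that
\[
\|V_d(t+1,\cdot)-v\|_{L^2(\tilde\rho^d)}\le\varepsilon,
\qquad
\|f^d_t-\hat f\|_{L^2(\mu^d)}\le\delta:=\frac{\varepsilon}{1+\Lip(v)}.
\]
The size and Lipschitz constant of $v$ are polynomially bounded. Hence so is $1/\delta$, and so are the size and Lipschitz constant of $\hat f$. By Lemma~\ref{lem:networks}(i) and $\Lip(v\circ\hat f)\le\Lip(v)\Lip(\hat f)$, the same holds for $h=v\circ\hat f$. Inserting $v\circ f^d_t$ and using the definition of $\tilde\rho^d$, we get
\begin{equation}\label{eq:composition}
\|V_d(t+1,f^d_t(\cdot))-h\|_{L^2(\mu^d)}
\le\|V_d(t+1,\cdot)-v\|_{L^2(\tilde\rho^d)}+\Lip(v)\,\delta\le2\varepsilon.
\end{equation}

\medskip\noindent
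\textbf{3. Expectation:} Let $\bar h(x)=\E[h(x,Y^d_t)]$. Jensen's inequality and \eqref{eq:composition} give $\|C_d(t,\cdot)-\bar h\|_{L^2(\rho^d)}\le2\varepsilon$. Moreover, for every $x\in\R^d$,
\[
\mathrm{Var}\big(h(x,Y^d_t)\big)\le\E\big[|h(x,Y^d_t)-h(x,0)|^2\big]\le\Lip(h)^2\,\E[\|Y^d_t\|^2]=:\sigma^2.
\]
The number $N=1+\lfloor\sigma^2/\varepsilon^2\rfloor$ is polynomially bounded. If $Y_1,\ldots,Y_N$ are independent with law $\nu^d_t$, then by Fubini's theorem
\[
\E\bigg[\Big\|\bar h-\frac1N\sum_{i=1}^Nh(\cdot,Y_i)\Big\|_{L^2(\rho^d)}^2\bigg]
=\frac1N\int_{\R^d}\mathrm{Var}\big(h(x,Y^d_t)\big)\,\rho^d(dx)\le\varepsilon^2.
\]
Thus there are points $y_1,\ldots,y_N$ for which $\gamma=\frac1N\sum_{i=1}^Nh(\cdot,y_i)$ satisfies $\|\bar h-\gamma\|_{L^2(\rho^d)}\le\varepsilon$, and so
\begin{equation}\label{eq:continuation}
\|C_d(t,\cdot)-\gamma\|_{L^2(\rho^d)}\le3\varepsilon.
\end{equation}
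By Lemma~\ref{lem:networks}(ii), $\gamma$ is a network with $\size(\gamma)\le N\,\size(h)$, and clearly $\Lip(\gamma)\le\Lip(h)$. Both are polynomially bounded.

\medskip\noindent
\textbf{4. Maximum:} Let $\phi$ be the network from Lemma~\ref{lem:data}(i) with $\|g_d(t,\cdot)-\phi\|_{L^2(\rho^d)}\le\varepsilon$, and set $\psi=\max(\phi,\gamma)$. Since $|\max(a,b)-\max(a',b')|\le|a-a'|+|b-b'|$, it follows from \eqref{eq:recursion} and \eqref{eq:continuation} that
\[
\|V_d(t,\cdot)-\psi\|_{L^2(\rho^d)}\le4\varepsilon.
\]
The size of $\psi$ is polynomially bounded by Lemma~\ref{lem:networks}(iii), and so is $\Lip(\psi)\le\max(\Lip(\phi),\Lip(\gamma))$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:continuation}]
Take the network $\gamma$ in \eqref{eq:continuation}, with $\varepsilon$ replaced by $\varepsilon/3$.
\end{proof}

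\begin{remark}
It matters that the induction accepts any polynomial bound on the Lipschitz constant. The induction hypothesis in the October 2022 version of \citet[Section~4.5]{Gonon2022} prescribes the rate $\varepsilon^{-\zeta(T-t)}$, whereas the induction step there produces $\bar\varepsilon^{-\zeta(T-t)}$ for an auxiliary accuracy $\bar\varepsilon\le\varepsilon^4$. For $\zeta>0$ these rates differ. The argument above has no exponents to match.
\end{remark}

\end{document}
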